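# Exponentially complex thermal channels at arbitrarily high temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum channel entropy principle of Faist and Khatri replaces partially known dynamics by a thermal channel, much as Jaynes' principle replaces a state by a Gibbs state. We show that this replacement can raise the complexity exponentially. We construct a translation-invariant nearest-neighbor constraint on $n$ sites with one real coupling. It can be imposed at arbitrarily high temperature, where one layer of two-site channels satisfies it. Yet for almost every coupling, approximating any exact entropy maximizer within diamond distance $1/4$ requires a circuit or tensor network of size $2^{\Omega(n)}$. The bound is unconditional and, at fixed temperature, optimal up to the constant in the exponent. We also obtain two fixed constraint operators whose thermal channels take exponentially many bits to describe and exponentially many uses to learn. By contrast, $O(n)$ bits approximately describe any Gibbs state of two fixed observables. Finally, for a noninteracting constraint we prove a tight bound that covers approximate maximizers. At fixed high temperature, a light cone of $w$ sites costs entropy $\Theta(n/w)$, for $w$ up to a constant fraction of $n$.

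---

Gibbs states are useful largely because they are simpler than the states they stand for. Generic local dynamics eventually produces states of exponential circuit complexity [1]. At high temperature, the corresponding Gibbs states have decaying correlations [2], small tensor networks [3], and no entanglement [4]. In one dimension they can even be prepared in constant depth [5].

Faist and Khatri [6,7] carried Jaynes' principle over to dynamics; see also Das and Sen [8]. Their *thermal channel* maximizes the channel entropy [9,10] under linear constraints and is intended as a simple model of a complex evolution. They determine its form and derive it from a microcanonical ensemble. They also propose extending to it the tensor network methods, correlation bounds, and quantum algorithms available for Gibbs states.

We show that locality and high temperature do not suffice for these extensions, even in one dimension. The theorems of Refs. [6,7] are unaffected. Our examples limit what can be built on them.

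Two effects are responsible. First, the channel entropy sees only the worst input. On inputs that activate few interactions, the maximizer can cool to zero temperature at no cost, and optimality forces it to. Second, zero temperature is richer for channels than for states. Trace preservation imposes one normalization per input, which lets a chain of length $m$ enforce a linear program with $2^m$ steps. We choose a program that iterates a chaotic map.

We first fix the setting and state the two main theorems. Examples and an outline of the construction follow, and then the consequences for learning and for light cones. All proofs are in the Appendix.

***Setting.***— A channel $\mathcal N_{A\to B}$ has Choi matrix $J_{\mathcal N}=\mathcal N(\Phi_{A:R})$, where $|\Phi_{A:R}\rangle=\sum_j|j\rangle|j\rangle$. We write $\pi$ for maximally mixed states and $\mathcal D$ for the completely depolarizing channel. Logarithms are natural, and the distance between maps is $\frac12\|\cdot\|_\diamond$. The channel entropy is $S(\mathcal N)=\min_{\rho_{AR}}S(B|R)_{\mathcal N(\rho)}$. We mostly use the *deficit*

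$$\Delta(\mathcal N)=\log d_B-S(\mathcal N)=\max_{\rho_{AR}}D\big(\mathcal N(\rho_{AR})\,\|\,\pi_B\otimes\rho_R\big),$$

which is convex and vanishes at $\mathcal D$.

For Hermitian $H_{BR}$, call $E_H(\mathcal N)=\operatorname{tr}[HJ_{\mathcal N}]/d_A$ the *energy* of $\mathcal N$. Its minimizers are the *ground channels* of $H$. Fixing energies is a constraint in the sense of Ref. [6]. A *thermal channel* is any maximizer of $S$ under the constraints. Our results hold for all maximizers, so no tie-breaking rule avoids them.

Our examples are *switched chains* of $n\ge2$ sites. Each site has an output of dimension $d\ge 2$. Its input consists of a data register and a switch with values $s\in\{-K,\dots,K\}$. Choose Hermitian operators $g^1,\dots,g^K$ on the outputs and data references of two neighboring sites, and put $g^0=0$ and $g^{-s}=-g^s$.

We assume that $\operatorname{tr}_Bg^s=0$, that $\|g^s\|\le1$, and that some $g^s$ is nonzero. The first two conditions can be arranged by subtracting operators on $R$ and rescaling by a common factor. Neither step changes the ground channels. Define

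$$h=\sum_s|s\rangle\langle s|\otimes g^s,\qquad H=\sum_{i=1}^{n-1}h_{i,i+1}=\sum_x|x\rangle\langle x|\otimes H_x .$$

Here $|s\rangle\langle s|$ acts on the reference of the left site's switch, and $H_x=\sum_ig^{x_i}_{i,i+1}$. We impose the single constraint

$$E_H(\mathcal N)=-\epsilon n. \tag{1}$$

Let $\kappa=\operatorname{tr}[\pi h^2]>0$. For $0<\epsilon\le\kappa/6$, a product of two-site channels satisfies (1). Moreover, the inverse temperature $\partial S_{\max}/\partial E$ lies between $\epsilon/4$ and $18\epsilon/\kappa^2$ (Lemma 1). Small $\epsilon$ therefore means high temperature, uniformly in $n$.

***Main results.***— Write $\mathcal N_x=\mathcal N(|x\rangle\langle x|\otimes\cdot)$ for the channel with its switches set to $x$.

**Theorem 1 (Freezing).** *Let $\mathcal T$ be a thermal channel of a switched chain under (1), with $0<\epsilon\le\kappa/6$. If $H_x$ acts on at most $\epsilon^2n/(8\log d)$ sites, then $\mathcal T_x$ is a ground channel of $H_x$.*

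No spectral gap is assumed. The order $\epsilon^2n$ cannot be improved: a pure output on $l$ sites requires deficit at least $l\log d$, while $\Delta(\mathcal T)=O(\epsilon^2n)$.

For the second theorem we allow tensor networks for the Choi matrix on any graph, with arbitrary complex entries. The *size* of a network is its total number of entries. The size of a circuit is its number of gates. Gates are arbitrary channels on any two qudits, and ancillas are free.

**Theorem 2 (Exponential complexity).** *There are fixed two-site operators $h^{(1)},h^{(2)}$ and constants $\epsilon_0,c>0$ with the following properties. For each $\theta\in(0,1)$,*

$$h_\theta=(1-\theta)\,h^{(1)}+\sqrt\theta\,h^{(2)}$$

*defines a switched chain with $\kappa\ge6\epsilon_0$. For Lebesgue-almost every $\theta$, every fixed $0<\epsilon\le\epsilon_0$, and all sufficiently large $n$, any circuit or tensor network within distance $1/4$ of a thermal channel for (1) has size at least $2^{c\epsilon^2n}$.*

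The approximation may depend on $\theta$ in any way and may itself contain real numbers of unlimited precision. Every channel on $n$ sites has a network of size $2^{O(n)}$, so the exponent has the optimal order in $n$. If the true dynamics is the product channel mentioned above, the principle replaces a circuit of depth one by a model of exponential size.

***Examples of frozen outputs.***— Let the $g^s$ penalize unequal neighboring output bits, as well as a first output bit that differs from the first input bit. By Theorem 1, the thermal channel can copy that bit without error over a distance $\Omega(\epsilon^2n)$. If the bit is random, a product input yields perfectly correlated outputs at that distance.

Next, take trivial data inputs and Irani's interaction [11]. On a chain of odd length $l$, it has a unique ground state, a gap $1/\mathrm{poly}(l)$, and entanglement entropy $\Omega(l)$ across a cut. The thermal channel therefore maps a basis state to a state with $\Omega(\epsilon^2n)$ ebits across a cut.

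The switch settings used here have exponentially small weight in (1), but this is not essential. The Appendix proves a stable version of Theorem 1 for any distribution of test inputs. Suppose half of the tests use the setting $x$ and the others are uniform. Then the volume law persists for every feasible channel whose entropy is within a sufficiently small inverse polynomial of the maximum.

***Construction of the complex channel.***— The input holds a counter $k$ on $m$ sites, written in base two with digits $0,1,2$. The redundant digit makes increments and carries local. Nearest-neighbor terms can therefore relate the transition probabilities on input $k$ to those on input $k+1$.

Trace preservation turns these relations into inequalities. We arrange that two output probabilities $a_k,b_k$ of every ground channel obey

$$a_{k+1}\ge|2a_k-1|,\qquad b_{k+1}=4b_k-4a_k+1,\qquad (a_0,b_0)=(\theta,\theta^2) \tag{2}$$

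for $0\le k<2^m-1$. If the inequality is always tight, then $b_k=a_k^2$ throughout. Any excess makes $a_k^2-b_k$ positive, and this difference then grows at least fourfold per step. It can never exceed one. Hence $a_k$ must closely follow the tent map

$$F(a)=|2a-1|$$

for exponentially many steps. Each step exposes another binary digit of $\theta$. Theorem 1 places this ground channel inside the thermal channel, and counting shows that small networks cannot reproduce so many digits.

***Consequences for inference and learning.***— The coupling can be traded for a second measured value. Let $H^{(j)}=\sum_ih^{(j)}_{i,i+1}$ for $j=1,2$.

**Theorem 3.** *There are constants $c,C>0$ such that the following holds for fixed $0<\epsilon\le\epsilon_0$ and large $n$. For each feasible pair $(q_1,q_2)$ with $|q_j|\le C\epsilon n$, choose any thermal channel for the constraints $E_{H^{(j)}}=q_j$.*

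*(i) Covering these channels takes at least $\exp(2^{c\epsilon^2n})$ balls of radius $1/4$.*

*(ii) Any adaptive protocol that learns each of them to distance $1/4$ with probability $2/3$ needs at least $2^{c\epsilon^2n}$ channel uses.*

For comparison, the Gibbs states of any two observables on $n$ qudits are covered by $2^{O(n)}$ balls of constant radius, even when zero-temperature limits are included (Lemma 3). Description lengths under the two maximum entropy principles are thus exponentially separated.

***The entropy cost of a light cone.***— Reference [6] notes that a light cone can be added to the constraints. We determine what this costs in an example without interactions. Say that a channel has *range* $w$ if its output at each site $i$ depends only on a set of at most $w$ input sites that contains $i$.

**Theorem 4.** *On $n$ qubits, let $H=-\sum_iZ_{B_i}\otimes|1\rangle\langle1|_{R_i}$ and impose $E_H=-\epsilon n/2$, where $0<\epsilon\le1/4$. There is a constant $c>0$ such that, for $1\le w\le cn$, the largest entropy of a feasible channel of range $w$ is*

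$$S_{\max}-\Theta(\epsilon^2n/w),$$

*with absolute implied constants.*

In particular, a one-dimensional circuit needs depth $\Omega(\epsilon^2n)$ to satisfy this constraint and come within a constant of the maximum entropy.

***Methods and earlier work.***— We know of no earlier complexity lower bound for thermal channels. The closest unconditional results are those of Jia and Wolf [12] and of Lee, Pilatowsky-Cameo, and Choi [1]. They obtain exponential approximate complexity by counting along a unitary evolution over unbounded times. Here the couplings are bounded, and the complex object is the maximum entropy model itself. Ito, Kobayashi, and Watrous [13] embedded exponentially large linear programs in the optimization over quantum provers. Our embedding uses a single channel and a nearest-neighbor objective.

Several ingredients are borrowed. The penalty terms are of Feynman–Kitaev type [14], and redundant binary counters are standard. Equation (2) is a form of the sawtooth approximation of the parabola [15,16], related to the folding construction of Ben-Tal and Nemirovski [17]. Chaotic solutions of dynamic linear programs appear in Ref. [18]. Storing information in the digits of a real parameter is familiar from Refs. [19,20]. Our contributions are the freezing theorem, the realization of such programs as ground channels, and the resulting bounds.

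***Discussion.***— A thermal channel need not be local, weakly entangling, or compressible, however high its temperature. A general theory of efficient approximation must therefore restrict the constraints or the inputs, or give up exact maximization.

Theorems 2 and 3 concern engineered interactions, worst-case inputs, and exact maximizers. They use exponentially many digits of a real parameter, so they provide no explicit hard instance and separate no complexity classes. We do not claim them for approximate maximizers, which are addressed only by Theorem 4 and the stable form of Theorem 1. It remains open whether generic weak local constraints give thermal channels that act simply on typical inputs.

## Appendix: Technical statements and proofs

### A. High temperature and freezing

We use two elementary facts. First, $\Delta(\mathcal N_x)\le\Delta(\mathcal N)$. Second, a channel that measures $x$ and then applies $\mathcal M_x$ has deficit at most $\max_x\Delta(\mathcal M_x)$, by concavity of the conditional entropy. Let $\Delta_*$ denote the least feasible deficit.

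**Lemma 1 (Size of the deficit).**

*(a) If $G=\sum_iG_{i,i+1}$ has traceless Hermitian terms of norm at most one, then $\Delta(\mathcal N)\ge E_G(\mathcal N)^2/(4n)$ for every channel $\mathcal N$.*

*(b) For $0<\epsilon\le\kappa/3$, a product of two-site channels satisfies (1) with deficit at most $9\epsilon^2n/(2\kappa^2)$.*

*Proof.* (a) Let $\tau=J_{\mathcal N}/d_A$, so that $\Delta(\mathcal N)\ge D(\tau\|\pi)$. Apply subadditivity of entropy to the odd bonds and to the even bonds. The Pinsker and Cauchy–Schwarz inequalities then give

$$2\Delta(\mathcal N)\ge\sum_iD(\tau_{i,i+1}\|\pi)\ge\frac12\sum_i\big(\operatorname{tr}[G_{i,i+1}\tau]\big)^2\ge\frac{E_G(\mathcal N)^2}{2n}.$$

(b) For $0\le t\le1$ put $W=\prod_{i\text{ odd}}(1-th_{i,i+1})$. Then $W/d^n$ is the Choi matrix of a product channel. Each odd bond has energy $-t\kappa$. Each even bond $(i,i+1)$ has energy zero, because $W$ does not involve switch $i$ and $\sum_sg^s=0$. Thus (1) holds for $t=\epsilon n/(\kappa\lfloor n/2\rfloor)\le3\epsilon/\kappa$.

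Consider the input $\phi_R^{1/2}|\Phi\rangle$ with $\phi_R>0$. The output is $\rho=\omega^{1/2}W\omega^{1/2}$, where $\omega=\pi_B\otimes\phi_R$. Bounding the relative entropy by the Petz–Rényi divergence of order two gives

$$D(\rho\|\omega)\le\log\operatorname{tr}[\rho^2\omega^{-1}]=\log\operatorname{tr}[\omega W^2]\le\lfloor n/2\rfloor\log(1+t^2)\le nt^2/2 .$$

Here we used $0\le\operatorname{tr}_B[(1-th)^2]/d^2\le1+t^2$ on each odd bond. Continuity extends the bound to all $\phi_R$. ∎

The function $\Delta_*(\epsilon)$ is convex and vanishes at zero. Its one-sided derivatives therefore lie between $\Delta_*(\epsilon)/\epsilon$ and $\Delta_*(2\epsilon)/\epsilon$. Dividing by $n$ gives the temperature bounds stated in the main text.

Constraint (1) is the uniform case $P(x)=(2K+1)^{-n}$ of

$$\sum_xP(x)\,E_{H_x}(\mathcal N_x)=-\epsilon n. \tag{3}$$

Theorem 1 is therefore a special case of the following statement, with $\delta=0$.

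**Proposition 1 (Stable freezing).** *Let $P$ be any probability distribution and let $\epsilon>0$. Suppose $\mathcal N$ satisfies (3) and has entropy within $\delta$ of the maximum under (3). If $P(x)>0$ and $H_x$ acts on $l\le\epsilon^2n/(8\log d)$ sites, then*

$$\xi:=E_{H_x}(\mathcal N_x)-\min_{\mathcal M}E_{H_x}(\mathcal M)\le\frac{4\delta}{\epsilon P(x)} .$$

*Proof.* Every feasible channel has energy at most $-\epsilon n$ for some switch setting. Lemma 1(a), applied to that setting, gives $\Delta_*\ge\epsilon^2n/4$.

Take any ground channel of $H_x$. Outside the $l$ active sites, replace its inputs and outputs by maximally mixed states. This leaves the energy unchanged. The resulting ground channel $\mathcal G$ has $S(B|R)\ge(n-2l)\log d$ on all inputs. Hence $\Delta(\mathcal G)\le2l\log d\le\Delta_*$.

Let $\mathcal N'$ measure the switches, apply $\mathcal G$ on outcome $x$, and apply $\mathcal N_y$ on any other outcome $y$. Its deficit is at most $\Delta_*+\delta$, and the left side of (3) becomes $-\epsilon n-P(x)\xi$. The mixture $\lambda\mathcal N'+(1-\lambda)\mathcal D$ is therefore feasible for $\lambda=\epsilon n/(\epsilon n+P(x)\xi)$.

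Convexity gives $\Delta_*\le\lambda(\Delta_*+\delta)$. Rearranging yields $P(x)\xi\le\epsilon n\delta/\Delta_*\le4\delta/\epsilon$. ∎

For the half-uniform test in the main text, (3) is feasible whenever $\epsilon\le\kappa/6$. Indeed, all ground energies are nonpositive, and their uniform average is at most $-\kappa n/3$ by Lemma 1(b). Apply a ground channel for every setting and mix with $\mathcal D$. For this test, Proposition 1 gives $\xi\le8\delta/\epsilon$. In Irani's chain, the infidelity with the ground state is at most $\xi$ divided by the gap.

### B. Ground channels that iterate the tent map

**Proposition 2.** *For $m\ge5$ and $\theta\in(0,1)$, there is a nearest-neighbor operator $G_\theta$ on sites $0,\dots,m$ with the following property. On a basis input encoding $k$, every ground channel outputs a fixed label $\mathsf a$ at site $0$ with a probability $a_k$ that satisfies*

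$$|a_k-F^k(\theta)|\le2^{-11}\qquad(0\le k<2^{m-1}). \tag{4}$$

*The inputs do not depend on $\theta$. There are three kinds of bond term, independent of $m$. Up to an additive constant, each has the form $(1-\theta)g'+\sqrt\theta\,g''$ with fixed $g',g''$.*

*Proof.* **Registers.** Site $j\ge1$ receives a digit $u_j\in\{0,1,2\}$ and outputs a digit $u_j'$ and a flag $z_j\in\{0,1\}$. The counter value is $\nu(u)=\sum_j2^{j-1}u_j$.

Site $0$ receives a row number $r\in\{1,\dots,6\}$. It outputs a qubit $Q$, with basis states $\sigma\in\{0,1\}$, and one of fourteen labels $\ell$. There is one label for each entry of the following table. The entry is the label's intended probability $p_\ell(k)$ at counter value $k$.

| Row | Intended probabilities |
|---|---|
| 1 | $1$ (label $\mathsf{one}$) |
| 2 | $a_k$ (label $\mathsf a$); $\ 1-a_k$ |
| 3 | $b_k$ (label $\mathsf b$); $\ 1-b_k$ |
| 4 | $a_k$; $\ \frac12(1-a_{k+1})$; slack |
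| 5 | $1-a_k$; $\ \frac12(1-a_{k+1})$; slack |
| 6 | $\frac45a_k$; $\ \frac45(1-b_k)$; $\ \frac15b_{k+1}$ |

Each non-slack label $\ell$ in rows 4–6 is a scaled copy of a label $\ell^*$ in rows 2–3:

$$p_\ell(k)=\gamma_\ell\,p_{\ell^*}(k+e_\ell),\qquad e_\ell\in\{0,1\}. \tag{5}$$

Rows 4 and 5 sum to one with nonnegative slacks exactly when $a_{k+1}\ge|2a_k-1|$. Row 6 sums to one exactly when $b_{k+1}=4b_k-4a_k+1$.

Call a basis vector of $BR$ *legal* if $\ell$ lies in row $r$, $u'=u$, $z_m=1$, and

$$z_j=z_{j+1}\,\mathbf 1[u_{j+1}=0]\qquad(1\le j<m).$$

Each condition involves one site or two neighbors. In a legal vector, $z_j=1$ exactly when all digits after position $j$ vanish. Thus $(u_1,z_1)=(0,1)$ exactly when $\nu(u)=0$. We write legal vectors as $|\ell,\sigma,u\rangle$.

**Interactions.** Let $G^\circ$ be the sum of the projectors onto violations of the legality conditions and of the operators $|v\rangle\langle v|$ below. In each case $|v\rangle=|c\rangle-\sqrt\gamma\,|c'\rangle$, where $c,c'$ are configurations of two neighboring sites that satisfy the conditions internal to those sites.

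* *Carries*, on sites $j,j+1$ with $1\le j<m$. For $t\in\{0,1\}$, the digits are $(2,t)$ in $c$ and $(0,t+1)$ in $c'$. The flag $z_{j+1}$ is the same in both, and $\gamma=1$.
* *Copies*, on sites $0,1$. For each relation (5), take $c=(\ell,\sigma;u_1,z_1)$, $c'=(\ell^*,\sigma;u_1+e_\ell,z_1)$, and $\gamma=\gamma_\ell$. Include all $\sigma,z_1,u_1$ with $u_1+e_\ell\le2$.
* *Initial values*, on sites $0,1$ with $(u_1,z_1)=(0,1)$. The values of $(\ell,\sigma)$ in $c,c'$ are $(\mathsf a,0),(\mathsf{one},1)$ for one term and $(\mathsf b,0),(\mathsf a,1)$ for another. Here $\gamma=1$.

Exchanging $c$ and $c'$ inside a global configuration preserves legality in both directions. The only point to check is the condition on $z_{j-1}$ in a carry with $j>1$, and both patterns require $z_{j-1}=0$.

With $|v_\theta\rangle=|1\rangle_Q-\sqrt\theta\,|0\rangle_Q$, set

$$G_\theta=(1-\theta)G^\circ+|v_\theta\rangle\langle v_\theta|=(1-\theta)\big(G^\circ+|1\rangle\langle1|_Q\big)-\sqrt\theta\,X_Q+\theta .$$

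This is a sum of positive semidefinite terms. Assign the one-site terms of site $j\ge1$ to bond $(j-1,j)$, and those of site $0$ to bond $(0,1)$. This leaves three kinds of bond: first, middle, and last.

**The ground energy is zero.** Put $a_k=F^k(\theta)$ and $b_k=a_k^2$ for all $k\ge0$. These satisfy (2), so each row of the table becomes a probability distribution. Define

$$|\Psi\rangle=\sum_{\ell,\sigma,u}\sqrt{p_\ell(\nu(u))\,\frac{\theta^\sigma}{1+\theta}}\;|\ell,\sigma,u\rangle .$$

The output part of a legal vector determines its input part. Hence $\operatorname{tr}_B|\Psi\rangle\langle\Psi|$ is diagonal, and it equals $1_R$ because the rows sum to one. So $|\Psi\rangle\langle\Psi|$ is the Choi matrix of a channel.

The legality projectors and the term $|v_\theta\rangle\langle v_\theta|$ annihilate $|\Psi\rangle$ by construction. The carries do so because they preserve $\nu$, and the copies by (5). The initial-value terms do so because $a_0=\theta$ and $b_0=\theta a_0$.

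**Every ground channel satisfies (2).** Let $J$ be a Choi matrix of zero energy. Its diagonal entries are transition probabilities, which we denote by $\Pr$. Illegal configurations have probability zero. For each term $|v\rangle\langle v|$ and each configuration $y$ of the remaining registers, $J^{1/2}(|v\rangle\otimes|y\rangle)=0$. Taking norms gives

$$\Pr(c,y)=\gamma\Pr(c',y).$$

Put $p_\ell(u)=\sum_\sigma\Pr(\ell,\sigma,u)$. By trace preservation, these numbers sum to one over each row. The term $|v_\theta\rangle\langle v_\theta|$ gives $\Pr(\ell,\sigma,u)=p_\ell(u)\theta^\sigma/(1+\theta)$.

Let $N=2^m-1$ and suppose $\nu(u)\le N$. If $u$ contains a $2$, its most significant $2$ is at a position $j<m$ and is followed by $0$ or $1$. A carry then applies and lowers the digit sum. Repeating this leads to the ordinary binary expansion of $\nu(u)$. Hence $p_\ell(u)$ depends only on $k=\nu(u)$ in this range, and we write it as $p_\ell(k)$.

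Define $a_k=p_{\mathsf a}(k)$ and $b_k=p_{\mathsf b}(k)$. A binary expansion has $u_1\le1$, so the copy terms give (5) for all $k<N$. The initial-value terms give $a_0=\theta$ and $b_0=\theta a_0$. Normalization of rows 4–6 now yields (2).

**Solutions of (2) follow the orbit.** Put $\Lambda_k=a_k^2-b_k$ and $\eta_k=a_{k+1}-F(a_k)\ge0$. Then $\Lambda_0=0$ and

$$\Lambda_{k+1}=4\Lambda_k+a_{k+1}^2-F(a_k)^2\ge4\Lambda_k+\eta_k^2 .$$

Therefore $1\ge\Lambda_N\ge4^{N-1-k}\eta_k^2$, that is, $\eta_k\le2^{k+1-N}$. Since $F$ is $2$-Lipschitz, induction gives $|a_k-F^k(\theta)|\le k\,2^{k-N}$. For $k<2^{m-1}$ and $m\ge5$, this is at most $2^{-11}$. ∎

### C. Proofs of Theorems 2 and 3

**Embedding.** Give every site both kinds of register from Proposition 2, so that $d=168$. Use the three bond terms as $g^1,g^2,g^3$. Center them, and rescale by a common constant independent of $\theta$. This gives $h_\theta=(1-\theta)h^{(1)}+\sqrt\theta\,h^{(2)}$ with $\operatorname{tr}_Bh^{(j)}=0$ and $\|h^{(j)}\|\le1/2$.

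The operator $h^{(2)}$ is nonzero and involves only switch values $\pm1$, while $h^{(1)}$ is nonzero at switch value $2$. They are thus linearly independent. Hence $\kappa$ has a positive minimum over $\theta\in[0,1]$, which we call $6\epsilon_0$.

Let $0<\epsilon\le\epsilon_0$, and assume that

$$m=\lfloor\epsilon^2n/(8\log d)\rfloor-1\ge5 .$$

Set the switches to $x=(1,2,\dots,2,3,0,\dots,0)$, with $m$ nonzero entries. By Theorem 1, $\mathcal T_x$ is a ground channel of $G_\theta\otimes1$.

Fix the unused inputs to a basis state and discard the unused outputs. The result is a ground channel of $G_\theta$, because the average of its energy over these basis states is minimal. By (4), there are basis inputs $\rho_k$ and a $\pm1$-valued observable $O$, depending only on $n$ and $m$, such that every thermal channel satisfies

$$\Big|\tfrac12\big(1+\operatorname{tr}[O\,\mathcal T(\rho_k)]\big)-F^k(\theta)\Big|\le2^{-11}\qquad(0\le k<2^{m-1}). \tag{6}$$

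**One approximation serves few couplings.** Let $M=2^{m-3}$. For any linear map $\mathcal M$, put

$$c_j=\tfrac12\big(1+\operatorname{Re}\operatorname{tr}[O\,\mathcal M(\rho_{4j})]\big),\qquad0\le j<M .$$

The *signature* of $\mathcal M$ is the list of signs of the $15M$ numbers $c_j-i/16$, where $1\le i\le15$.

**Lemma 2.** *To each signature one can assign a set of couplings of measure at most $(11/16)^M$ with the following property. If a map with that signature is within distance $1/4$ of a channel satisfying (6), then $\theta$ belongs to the set.*

*Proof.* Divide $[0,1]$ into sixteen equal intervals. Let $I_j(\theta)\in\{0,\dots,15\}$ index the interval containing $F^{4j}(\theta)$. The map $F^4$ sends each interval affinely onto $[0,1]$. For uniform $\theta$, the $I_j$ are therefore independent and uniform.

The hypothesis implies $|c_j-F^{4j}(\theta)|\le1/4+2^{-11}$. This remains true after clipping $c_j$ to $[0,1]$. The signature places the clipped value in some interval $[i/16,(i+1)/16]$, and then $|I_j-i|\le5$. Each $I_j$ is thus confined to at most eleven consecutive values. ∎

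We use the following form of Warren's bound [21], from Ref. [22, Theorem 6.2.1]. If $L\ge v\ge2$, then $L$ real polynomials of degree at most $r$ in $v$ variables realize at most $(50rL/v)^v$ sign vectors in $\{-,0,+\}^L$. By padding, $(50rL)^v$ is a valid bound for every $L\ge1$.

*Proof of Theorem 2.* Consider networks of size at most $p$, with an open leg for each bra and ket index of each $B_i$ and $R_i$. We may delete bonds of dimension one. There are then at most $p$ tensors and at most $p$ legs, each of dimension at most $p$. This allows $p^{O(p)}$ layouts.

For a fixed layout, each $c_j$ is a polynomial of degree at most $p$ in at most $2p$ real variables. All these networks together therefore have at most $\exp[O(p\log(pM))]$ signatures. Choose $p=c'2^m/m$, with $c'>0$ a sufficiently small absolute constant. The number of signatures is then at most $e^{M/4}$.

Let $Z_{n,m}$ be the union of the corresponding sets from Lemma 2. Its measure is at most

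$$e^{M/4}(11/16)^M\le e^{-M/10}.$$

These bounds are summable over all pairs with $\log_2n\le m\le n$, since then $M\ge n/8$. By the Borel–Cantelli lemma, almost every $\theta$ lies in only finitely many of these sets.

For such a $\theta$, any fixed $\epsilon$, and large $n$, every network within distance $1/4$ has size greater than $c'2^m/m$. A circuit with $s$ gates gives a network of size $O(s+n)$. Since $m=\Theta(\epsilon^2n)$, both bounds follow. ∎

*Proof of Theorem 3.* For each $\theta$, choose a thermal channel $\mathcal T_\theta$ for (1) and put $q_j(\theta)=E_{H^{(j)}}(\mathcal T_\theta)$. Lemma 1 gives $|q_j(\theta)|\le2\sqrt{n\Delta(\mathcal T_\theta)}\le C\epsilon n$.

Any thermal channel for this pair of values satisfies (1) and has entropy at least $S(\mathcal T_\theta)$. It is therefore thermal for (1) as well, and it obeys (6).

(i) By Lemma 2, one ball covers the channels of a set of couplings of measure at most $(11/16)^M$. At least $(16/11)^M$ balls are needed.

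(ii) Each string in $\{0,15\}^M$ equals $(I_j(\theta))_{j<M}$ for some $\theta\in(0,1)$. Choose one coupling per string. No estimate is within distance $1/4$ of two of the resulting channels, because eleven consecutive values cannot include both $0$ and $15$.

Every Choi matrix satisfies $J\le d_B1_{BR}$, so $d_B^2\mathcal D-\mathcal N$ is completely positive. Consider a protocol with $T$ uses. Each of its outcomes is at most $d^{2nT}$ times likelier under $\mathcal N$ than under $\mathcal D$. Summing over the $2^M$ disjoint success events gives $\frac23\,2^M\le d^{2nT}$. Hence $T=\Omega(2^m/n)$. ∎

The following comparison is standard for bounded Hamiltonians at bounded inverse temperature. We include a proof that needs neither bound.

**Lemma 3 (Gibbs families).** *Let $H_1,\dots,H_k$ be Hermitian operators in dimension $d_S\ge2$, and let $0<\eta<1$. The states proportional to $\exp(-\sum_j\mu_jH_j)$, with $\mu\in\mathbb R^k$, and all their limits are covered by $(d_S/\eta)^{O(k)}$ closed balls of radius $\eta$ in trace distance.*

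*Proof.* Write such a state as $e^{-V}$, with $V=\mu_0+\sum_j\mu_jH_j\ge0$. For an integer $L\ge1$, put $Y=(1+V/L)^{-L}$. The function $(1+t/L)^{-L}-e^{-t}$ vanishes at $0$ and $\infty$, and it equals $te^{-t}/L$ at its critical points. Thus $\|Y-e^{-V}\|\le1/L$.

The entries of $Y$ are ratios of polynomials in $\mu_0,\dots,\mu_k$ of degree at most $d_SL$, with positive denominator $\det(1+V/L)^L$. Compare their real and imaginary parts with all multiples of $1/L$ in $[-1,1]$. By the sign bound, there are at most $(d_SL)^{O(k)}$ outcomes.

Two states with the same outcome differ by at most $4d_S^2/L$ in trace norm. Take $L=\lceil2d_S^2/\eta\rceil$ and one state per outcome. A finite union of closed balls also contains the limits. ∎

### D. Proof of Theorem 4

A qubit with $\langle Z\rangle=t$ has entropy at most $\log2-f(t)$, where

$$f(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t).$$

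Equality holds for diagonal states, and $f''\ge1$. Let $\Delta_w$ be the least deficit of a feasible channel of range $w$. We show that, for $1\le w\le n$ and an absolute constant $C$,

$$\frac{\epsilon^2n}{128\,w}\le\Delta_w-\frac n2f(\epsilon)\le\frac{C\epsilon^2n}{w}. \tag{7}$$

Since $\Delta_n=\Delta_*$, the theorem follows for $w\le n/(256C)$.

**Lower bound.** On a basis input $x\in\{0,1\}^n$, write the output magnetization at site $i$ as $\epsilon x_i+v_i(x)$. The constraint reads $\sum_i\mathbb E_0[x_iv_i]=0$, where $\mathbb E_0$ is the uniform average. Put $\lambda=f'(\epsilon)$, so that $\lambda^2\le2\epsilon^2$. Subadditivity and $f''\ge1$ give, for every $x$,

$$\Delta(\mathcal N)\ge\sum_i\big[x_if(\epsilon)+\lambda x_iv_i+\tfrac12v_i^2\big].$$

Let $\mathbb E_s$ be the average over independent bits of mean $\frac12+s$, with $s=1/(32w)$. The function $x_iv_i$ depends on at most $w$ bits. Let $L_i$ be the likelihood ratio of the uniform distribution to the biased one on those bits. Then $\sum_i\mathbb E_s[L_ix_iv_i]=0$, and

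$$\mathbb E_s(1-L_i)^2\le(1-4s^2)^{-w}-1\le8s^2w .$$

Averaging the bound on $\Delta(\mathcal N)$ and completing the square gives

$$\begin{aligned}\Delta(\mathcal N)&\ge n(\tfrac12+s)f(\epsilon)+\sum_i\mathbb E_s\big[\lambda x_iv_i(1-L_i)+\tfrac12v_i^2\big]\\&\ge\frac n2f(\epsilon)+n\epsilon^2\Big(\frac s2-8s^2w\Big)=\frac n2f(\epsilon)+\frac{\epsilon^2n}{128\,w}.\end{aligned}$$

**Upper bound.** Split the chain into at most $2n/w$ blocks of length at most $w$. For a block of length $l$, we construct a channel that measures its input in the standard basis and prepares a state. It has energy $-\epsilon l/2$ and deficit at most $\frac l2f(\epsilon)+O(\epsilon^2)$. Deficits of such channels add under tensor products, so this proves (7).

Fix $0<\epsilon'\le1/2$. On outcome $x$, put $\alpha=2|x|/l$, which has mean $1$ and variance $1/l$. Set $t=f^{-1}(f(\epsilon')/\alpha)\ge0$ if $\alpha\ge1/2$, and $t=0$ otherwise. This is well defined because $2f(1/2)<\log2$. Output independent diagonal qubits with magnetizations $tx_i$.

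The deficit of this channel is at most $\frac l2f(\epsilon')$. Its energy is $-\frac l2\epsilon'\,\mathbb E_0\psi$, where $\psi=\alpha t/\epsilon'$.

The map $t\mapsto\operatorname{sgn}(t)\sqrt{f(t)}$ is a smooth diffeomorphism of $(-1,1)$ onto its image. Hence $\psi$ extends smoothly to $(\epsilon',\alpha)\in[0,\frac12]\times[\frac12,2]$, and it equals $1$ at $\alpha=1$. Taylor's theorem gives

$$\psi\ge1+b(\epsilon')(\alpha-1)-C_1(\alpha-1)^2,$$

with $b$ bounded and $C_1$ absolute. After enlarging $C_1$, this also holds for $\alpha<1/2$, where $\psi=0$. Thus $\mathbb E_0\psi\ge1-C_1/l$.

If $l\ge2C_1$, take $\epsilon'=\epsilon/(1-C_1/l)\le2\epsilon$ and mix with $\mathcal D$ to make the energy exactly $-\epsilon l/2$. The deficit is at most $\frac l2f(\epsilon')=\frac l2f(\epsilon)+O(\epsilon^2)$. If $l<2C_1$, use magnetizations $\epsilon x_i$ instead. The deficit is then $lf(\epsilon)=O(\epsilon^2)$. ∎

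## References

[1] W. Lee, S. Pilatowsky-Cameo, and S. Choi, *Sustained growth of quantum circuit complexity in many-body Hamiltonian dynamics*, arXiv:2609.26885.

[2] M. Kliesch, C. Gogolin, M. J. Kastoryano, A. Riera, and J. Eisert, *Locality of temperature*, Phys. Rev. X **4**, 031019 (2014).

[3] A. Molnar, N. Schuch, F. Verstraete, and J. I. Cirac, *Approximating Gibbs states of local Hamiltonians efficiently with projected entangled pair states*, Phys. Rev. B **91**, 045138 (2015).

[4] A. Bakshi, A. Liu, A. Moitra, and E. Tang, *High-temperature Gibbs states are unentangled and efficiently preparable*, Proc. FOCS (2024).

[5] S. Pilatowsky-Cameo, G. Styliaris, A. Bakshi, and D. Malz, *One-dimensional quantum Gibbs states in constant circuit depth*, arXiv:2609.35973.

[6] P. Faist and S. Khatri, *Thermalization with partial information*, arXiv:2508.03993.

[7] P. Faist and S. Khatri, *Maximum channel entropy principle and microcanonical channels*, arXiv:2508.03994.

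[8] S. Das and U. Sen, *Maximum entropy principle for quantum processes*, arXiv:2506.24079.

[9] I. Devetak, M. Junge, C. King, and M. B. Ruskai, *Multiplicativity of completely bounded p-norms implies a new additivity result*, Commun. Math. Phys. **266**, 37 (2006).

[10] G. Gour and M. M. Wilde, *Entropy of a quantum channel*, Phys. Rev. Research **3**, 023096 (2021).

[11] S. Irani, *Ground state entanglement in one dimensional translationally invariant quantum systems*, arXiv:0901.1107.

[12] Y. Jia and M. M. Wolf, *Hay from the haystack: explicit examples of exponential quantum circuit complexity*, arXiv:2205.06977.

[13] T. Ito, H. Kobayashi, and J. Watrous, *Quantum interactive proofs with weak error bounds*, arXiv:1012.4427.

[14] A. Kitaev, A. Shen, and M. Vyalyi, *Classical and Quantum Computation* (AMS, 2002).

[15] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks **94**, 103 (2017).

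[16] B. Beach, R. Hildebrand, and J. Huchette, *Compact mixed-integer programming formulations in quadratic optimization*, J. Global Optim. **84**, 869 (2022).

[17] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res. **26**, 193 (2001).

[18] K. Nishimura and M. Yano, *Chaotic solutions in dynamic linear programming*, Chaos Solitons Fractals **7**, 1941 (1996).

[19] H. T. Siegelmann and E. D. Sontag, *Analog computation via neural networks*, Theor. Comput. Sci. **131**, 331 (1994).

[20] T. S. Cubitt, D. Pérez-García, and M. M. Wolf, *Undecidability of the spectral gap*, Nature **528**, 207 (2015).

[21] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc. **133**, 167 (1968).

[22] J. Matoušek, *Lectures on Discrete Geometry* (Springer, 2002).
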